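# A short proof of ergodicity for time-changed Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertazzi and Vasdekis (2025) give conditions on a Markov process and a speed function under which the time-changed process is geometrically or uniformly ergodic. Their proof reduces the problem to a theorem of Down, Meyn and Tweedie, and so rests on the general theory of irreducible Markov processes. We give a self-contained proof made of two short lemmas and a contraction estimate. Its tools are the Cauchy–Schwarz inequality and the continuity of a convolution. It does not confine the base process to a bounded set, and it allows the Lyapunov function to be unbounded on the petite set. We also shorten the proof of invariance, and correct the definition of aperiodicity used in the original statement.

## 1. Introduction

A Markov chain Monte Carlo sampler may need a long time to cross a region of low probability or to return from the tails of its target. One remedy is to let its clock run faster in such regions. Given a *base process* $Y$ and a positive *speed function* $s$, the *time-changed process* $X$ traces the paths of $Y$ at rate $s$.

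Bertazzi and Vasdekis (2025), henceforth BV, develop a general theory of this construction. Their Theorem 2.3 identifies the stationary distribution of $X$. Their main convergence result, Theorem 4.4, shows that $X$ converges exponentially fast when $s$ is large enough to compensate for a weak drift of $Y$. In this paper we prove both results from first principles.

The proof is organised around one family of sets. Let $C$ be the set in the drift condition, and let $B_T$ consist of the states from which $X$ is in $C$ with probability at least $1/T$ at some time in $[0,T]$. On $B_T$, the laws of $X$ at a suitable fixed time have a common component. Outside $B_T$, the expected square root of the Lyapunov function drops by a factor of order $T^{-1/2}$. Together these facts give a contraction.

### Related work

Time changes were used for sampling by Roberts and Stramer (2002) in the case of Langevin diffusions. The process of Vasdekis and Roberts (2023) is a time-changed Zig-Zag process.

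In the general setting, BV obtain invariance from the theory of Harris recurrent processes (Meyn and Tweedie, 1993). For ergodicity, they show that $C$ is petite for $X$ and then apply Down et al. (1995, Theorem 5.2). That theorem passes through resolvent and skeleton chains to the discrete-time theory of Meyn and Tweedie (2009).

The shortest proofs of Harris' theorem that we know are those of Hairer and Mattingly (2011) and Cañizo and Mischler (2023). Neither applies directly here. They start from a geometric drift inequality on the whole space and a *fixed-time* minorisation or coupling condition on a *large sublevel set*. The hypotheses of BV give geometric drift only outside $C$, and a *time-averaged* minorisation only on $C$. The usual way to close the gap between the minorisations is to show that sublevel sets are petite and then that petite sets are small. See Roberts and Rosenthal (2004, Lemmas 17 and 18) and Attali (2026) for this route in discrete time. Our two lemmas replace that theory.

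Several ingredients are borrowed. The change of variables (2) is the one used by BV. The convolution argument in Lemma B.1 is the classical proof of the theorem of Steinhaus (1920), familiar from spread-out renewal theory (Niemi and Nummelin, 1986; Asmussen, 2003, Chapter VII). Square roots of Lyapunov functions are combined with Cauchy–Schwarz in a similar way by Hairer et al. (2011). The closing contraction is that of Hairer and Mattingly, in the linear form given by Cañizo and Mischler (2023, Section 3), and we include its proof.

### Contributions and organisation of the paper

- Section 2 defines the time change and states the invariance result, Theorem 2.3. Its proof uses bounded convergence in place of Harris recurrence.
- Section 3 states the main result, Theorem 3.3, and compares its hypotheses with those of BV. The definition of aperiodicity printed in BV has a petite set where Down et al. (1995) have a small set, and with that wording the theorem is false. Our assumption is implied by the definition of Down et al., on which the original proof relies, and it is necessary for the conclusion.
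- Section 4 summarises what the new argument removes.
- The appendices contain the complete proofs.

## 2. Framework

Let $Y$ be a càdlàg, time-homogeneous Markov process on a separable metric space $E$, and let $\mu$ be a probability measure on $E$. The time-changed process is
$$X_t=Y_{r(t)},\qquad r(t)=\int_0^t s(X_u)\,du. \tag{1}$$
Equivalently, $r$ is the inverse of $u\mapsto\int_0^u s(Y_w)^{-1}dw$.

We keep two conventions under which BV work. First, $X$ is a time-homogeneous Markov process. Second, $s$ is bounded on bounded sets, which follows from continuity when $E$ is closed in $\mathbb R^d$. We write $\tilde P_t$ and $P_t$ for the transition kernels of $Y$ and $X$.

**Assumption 2.1.** The function $s$ is continuous, $\mu(s)<\infty$, and $s\ge\underline s$ for a constant $\underline s>0$.

Set $\tilde\mu(dx)=s(x)\mu(dx)/\mu(s)$.

**Assumption 2.2** (LLN for the base process). From every initial state and for every $f\in L^1(\tilde\mu)$, we have $T^{-1}\int_0^Tf(Y_u)\,du\to\tilde\mu(f)$ almost surely as $T\to\infty$.

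The substitution $u=r(t)$ relates the two processes by
$$\int_0^Tf(X_t)\,dt=\int_0^{r(T)}\frac{f(Y_u)}{s(Y_u)}\,du,\qquad r(T)\ge\underline s\,T. \tag{2}$$

**Theorem 2.3** (Invariance and LLN; BV, Theorem 2.3). *Under Assumptions 2.1 and 2.2, $\mu$ is the unique stationary distribution of $X$. Moreover, from every initial state and for every $f\in L^1(\mu)$, we have $T^{-1}\int_0^Tf(X_t)\,dt\to\mu(f)$ almost surely.*

*Proof.* See Appendix A. ∎

## 3. Convergence of the time-changed process

### 3.1. Geometric and uniform ergodicity

For a signed measure $\sigma$, let $\|\sigma\|=|\sigma|(E)$ be its total variation norm. A set $B$ is *small* for $X$ if there are $t>0$ and a non-zero measure $\xi$ such that $P_t(x,\cdot)\ge\xi$ for all $x\in B$. The same then holds at every later time $t'$, with the measure $\xi P_{t'-t}$.

A real-valued function $f$ is in the domain of the weak generator $\tilde{\mathcal L}$ of $Y$ if $f(Y_t)-\int_0^t\tilde{\mathcal L}f(Y_u)\,du$ is a martingale from every initial state. The weak generator $\mathcal L$ of $X$ is defined likewise. Following BV, $\mathcal A$ denotes the set of functions $f$ in both domains for which $\mathcal Lf=s\tilde{\mathcal L}f$.

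**Assumption 3.1.** There is a bounded measurable set $C$ with the following properties.

1. For some $t_0,\varepsilon,\eta>0$ and a non-zero measure $\nu$ on $C$,
$$\int_{t_0}^{t_0+\varepsilon}\tilde P_t(y,\cdot)\,dt\ge\eta\nu\qquad\text{for all }y\in C.$$
2. For some $V:E\to[1,\infty)$ in the domain of $\tilde{\mathcal L}$, some $W:E\to[0,\infty)$ and some $\gamma\ge0$,
$$\tilde{\mathcal L}V\le-WV+\gamma\mathbf 1_C.$$

This is implied by Assumption 4.1 of BV. They also require irreducibility, and they ask that the first bound hold for paths that stay in a bounded set $D$. We need neither requirement.

In place of aperiodicity we assume the following.

**Assumption 3.2.** The process $X$ has a measurable small set $S$ with $\mu(S)>0$.

**Theorem 3.3** (Ergodicity of the time-changed process; BV, Theorem 4.4). *Let Assumptions 2.1, 2.2, 3.1 and 3.2 hold, with $V\in\mathcal A$. Suppose that $sW\ge\zeta$ outside $C$ for some $\zeta>0$. Then there are $M<\infty$ and $\rho\in(0,1)$ such that*
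$$\|P_t(x,\cdot)-\mu\|\le M\sqrt{V(x)}\,\rho^t\qquad\text{for all }x\in E,\ t\ge0.$$
*Thus $X$ is geometrically ergodic, and it is uniformly ergodic if $V$ is bounded.*

*Proof.* See Appendix B. ∎

### 3.2. Remarks and examples on the assumptions

**Remark 3.4** (Aperiodicity implies Assumption 3.2). Down et al. (1995) call a $\psi$-irreducible process aperiodic if it has a small set $S$ with $\psi(S)>0$ and a time $T_0$ such that $P_t(x,S)>0$ for all $x\in S$ and $t\ge T_0$. Irreducibility gives $\int_0^\infty e^{-t}P_t(x,S)\,dt>0$ for every $x$. Integrating against the stationary distribution $\mu$ yields $\mu(S)>0$.

The definition printed in BV asks only that $S$ be petite, which means that the minorisation holds after averaging over time. The next example shows that this wording has to be corrected.

**Example 3.5** (Rotation of the circle). Let $Y$ rotate the unit circle at unit speed, let $\mu$ be uniform, and let $s\equiv1$. Assumptions 2.1, 2.2 and 4.1 of BV hold with $C=D=E$, $\varepsilon=2\pi$, $V\equiv W\equiv1$ and $\gamma=1$. The whole circle is petite and $P_t(x,E)=1$, so $X=Y$ is aperiodic in the printed sense. However, $P_t(x,\cdot)$ is a point mass for every $t$ and does not converge to $\mu$.

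**Remark 3.6** (Assumption 3.2 is necessary). Suppose that $P_t(x,\cdot)\to\mu$ in total variation for every $x$. Then the chain $(X_n)_{n\in\mathbb N}$ is $\mu$-irreducible. Every irreducible chain on a countably generated space has a small set that is accessible from all states (Meyn and Tweedie, 2009, Theorem 5.2.2). By stationarity this set has positive $\mu$-measure. Hence Assumption 3.2 excludes no case in which the conclusion of BV holds. This remark is not used in the proofs.

The hypotheses bound neither $V$ from above nor $W$ from below on $C$. They therefore need not give the inequality $\mathcal LV\le-cV+b\mathbf 1_C$, with $c>0$, that the theorem of Down et al. requires. This is why we work with $\sqrt V$.

**Example 3.7** (A Lyapunov function unbounded on $C$). Let $E=\{0,1,\dots\}$ with the discrete metric, and let $s\equiv1$. At rate one, $Y$ jumps from $n$ to $n+1$ or to $0$, with equal probabilities. Then $P_t(n,\{0\})\ge(1-e^{-t})/2$, and $V(n)=2^n$ satisfies $\mathcal LV\equiv1/2$. All hypotheses hold with $C=E$, $W=1/V$ and $\gamma=3/2$. Since $V$ is unbounded, no inequality $\mathcal LV\le-cV+b$ holds with $c>0$.

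## 4. Discussion

Three observations make the proof short. First, by (2), a lower bound on an occupation time of $Y$ is also one for $X$ after reweighting by $1/s$. No upper bound on the clock is needed, and so no confining set.

Second, the probabilities of returning to a small set dominate a supermultiplicative function of time. This function is bounded below on arbitrarily long intervals, which turns an averaged minorisation into one at a fixed time.

Third, the single estimate (7) yields both the smallness of all sublevel sets and the drift outside $B_T$.

As a result, the proof uses no recurrence theory, maximal irreducibility measure, cyclic decomposition, splitting construction or renewal theorem. Like the original, it is qualitative, since the convolution argument does not give explicit constants.

## References

S. Asmussen. *Applied Probability and Queues*. Springer, 2nd edition, 2003.

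J.-G. Attali. A route to Harris ergodicity for non-Feller Markov kernels. arXiv:2606.23222, 2026.

A. Bertazzi and G. Vasdekis. Sampling with time-changed Markov processes. arXiv:2501.15155, 2025.

J. A. Cañizo and S. Mischler. Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. *J. Funct. Anal.*, 284, 2023. arXiv:2110.09650.

D. Down, S. P. Meyn and R. L. Tweedie. Exponential and uniform ergodicity of Markov processes. *Ann. Probab.*, 23:1671–1691, 1995.

M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pages 109–117. Birkhäuser, 2011.

M. Hairer, J. C. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields*, 149:223–259, 2011.

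S. P. Meyn and R. L. Tweedie. Stability of Markovian processes II: continuous-time processes and sampled chains. *Adv. Appl. Probab.*, 25:487–517, 1993.

S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge University Press, 2nd edition, 2009.

S. Niemi and E. Nummelin. On non-singular renewal kernels with an application to a semigroup of transition kernels. *Stochastic Process. Appl.*, 22:177–202, 1986.

G. O. Roberts and J. S. Rosenthal. General state space Markov chains and MCMC algorithms. *Probab. Surv.*, 1:20–71, 2004.

G. O. Roberts and O. Stramer. Langevin diffusions and Metropolis–Hastings algorithms. *Methodol. Comput. Appl. Probab.*, 4:337–357, 2002.

H. Steinhaus. Sur les distances des points dans les ensembles de mesure positive. *Fund. Math.*, 1:93–104, 1920.

G. Vasdekis and G. O. Roberts. Speed up Zig-Zag. *Ann. Appl. Probab.*, 33, 2023.

## Appendix A. Proof of Theorem 2.3

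If $f\in L^1(\mu)$, then $f/s\in L^1(\tilde\mu)$ and $\tilde\mu(f/s)=\mu(f)/\mu(s)$. In particular, Assumption 2.2 gives $\int_0^\infty s(Y_u)^{-1}du=\infty$, so $r(T)$ is finite for all $T$. Dividing (2) by its case $f\equiv1$, we obtain, almost surely,
$$\frac1T\int_0^Tf(X_t)\,dt=\frac{\int_0^{r(T)}(f/s)(Y_u)\,du}{\int_0^{r(T)}(1/s)(Y_u)\,du}\longrightarrow\frac{\tilde\mu(f/s)}{\tilde\mu(1/s)}=\mu(f).$$
By bounded convergence, for every probability measure $m$ and bounded measurable $f$,
$$\frac1T\int_0^Tm(P_tf)\,dt\longrightarrow\mu(f). \tag{3}$$
Replacing $f$ by $P_uf$ changes the left side by at most $2u\sup|f|/T$. Hence $\mu(P_uf)=\mu(f)$, and $\mu$ is stationary. If $m$ is stationary, the left side of (3) equals $m(f)$, so $m=\mu$. ∎

## Appendix B. Proof of Theorem 3.3

We work under the hypotheses of the theorem. For $T>0$, define
$$B_T=\{x\in E:\ P_u(x,C)\ge1/T\ \text{ for some }u\in[0,T]\}.$$
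We never integrate over $B_T$, so its measurability plays no role.

### B.1. Minorisation

**Lemma B.1.** *The set $B_T$ is small for every $T>0$.*

*Proof.* We first reach $S$ at a time that may depend on the initial state. The function $f=\mathbf 1_S/s$ is bounded and $\tilde\mu(f)>0$. By Assumption 2.2 and bounded convergence, there is $u_0\ge0$ with $c:=\eta\,\nu(\tilde P_{u_0}f)>0$. Put $L=(u_0+t_0+\varepsilon)/\underline s$. For $y\in C$, (2) and Assumption 3.1(1) give
$$\int_0^LP_w(y,S)\,dw\ \ge\ \int_0^{\underline sL}\tilde P_uf(y)\,du\ \ge\ \int_{t_0}^{t_0+\varepsilon}\tilde P_u\tilde P_{u_0}f(y)\,du\ \ge\ c.$$
Given $x\in B_T$, choose $u\le T$ with $P_u(x,C)\ge1/T$. Then $\int_0^LP_{u+w}(x,S)\,dw\ge c/T$, so
$$P_{u_x}(x,S)\ge\frac c{TL}\qquad\text{for some }u_x\in[0,T+L]. \tag{4}$$

We now make the time independent of $x$. By Assumption 3.2, there are $t_*>0$ and $\xi_*\neq0$ such that $P_{t_*}(z,\cdot)\ge\xi_*$ for $z\in S$. Set $h(t)=\xi_*P_{t-t_*}(S)$ for $t\ge t_*$, and $h(t)=0$ otherwise. Then $P_t(z,S)\ge h(t)$ for $z\in S$, so for every finite measure $m$,
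$$mP_{u+t}(S)\ge mP_u(S)\,h(t). \tag{5}$$
Taking $m=\xi_*$ shows that $h(u+t)\ge h(u)h(t)$, and therefore
$$t\,h(t)\ge\int_0^th(u)h(t-u)\,du.$$
The function $h$ is bounded and measurable. By (3) and $\mu(S)>0$, it is not almost everywhere zero. The convolution on the right is thus continuous and not identically zero. Hence $h\ge\delta>0$ on some interval $[a,a']$ with $0<a<a'$. It follows that $h(t)\ge h(t/n)^n\ge\delta^n$ on $[na,na']$ for every $n\ge1$.

Choose $n$ with $n(a'-a)\ge T+L$, so that $na'-u_x\in[na,na']$ for all $x\in B_T$. By (4) and (5),
$$P_{na'+t_*}(x,\cdot)\ \ge\ P_{na'}(x,S)\,\xi_*\ \ge\ \frac{c\,\delta^n}{TL}\,\xi_*\qquad\text{for all }x\in B_T.\qquad∎$$

### B.2. Drift

**Lemma B.2.** *Let $F=\sqrt V$. Every sublevel set $\{F\le R\}$ is small. Moreover, there are $\tau,K>0$ and $\lambda\in(0,1)$ such that $P_{n\tau}F\le\lambda^nF+K$ for all $n\ge1$.*

*Proof.* Put $b=\gamma\sup_Cs$. Then $\mathcal LV=s\tilde{\mathcal L}V\le-\zeta V\mathbf 1_{C^c}+b\mathbf 1_C$. Taking expectations in the martingale that defines $\mathcal LV$ gives
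$$P_tV(x)+\zeta\int_0^tP_u(V\mathbf 1_{C^c})(x)\,du\ \le\ V(x)+b\int_0^tP_u(x,C)\,du. \tag{6}$$
In particular, $P_tF\le\sqrt{P_tV}\le F+\sqrt{bt}$.

Let $x\notin B_T$. For $t\le T$, the right side of (6) is at most $(1+b)V(x)$. So $P_uV(x)\le(1+b)V(x)$ for all $u\le T$, and $P_u(V\mathbf 1_{C^c})(x)\le(1+b)V(x)/(\zeta T)$ for some $u\le T$. For this $u$, Cauchy–Schwarz on $C$ and on $C^c$ gives
$$1\le P_uF(x)\le\sqrt{P_u(x,C)\,P_uV(x)}+\sqrt{P_u(V\mathbf 1_{C^c})(x)}\le\frac{\kappa}{\sqrt T}\,F(x), \tag{7}$$
where $\kappa=(1+\zeta^{-1/2})\sqrt{1+b}$. Hence $\{F\le R\}\subset B_T$ whenever $T>\kappa^2R^2$, and Lemma B.1 proves the first claim.

Now take $T=4\kappa^2$. By Lemma B.1, there are $\tau\ge T$ and $\xi\ne0$ with $P_\tau(x,\cdot)\ge\xi$ on $B_T$. Note that $\xi(F)\le P_\tau F(x)<\infty$ for any $x\in C\subset B_T$.

If $x\notin B_T$, then with $u$ as in (7),
$$P_\tau F(x)=P_uP_{\tau-u}F(x)\le\tfrac12F(x)+\sqrt{b\tau}.$$
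If $x\in B_T$, then Cauchy–Schwarz for the positive measure $P_\tau(x,\cdot)-\xi$ gives
$$P_\tau F(x)\le\xi(F)+\sqrt{(1-\xi(E))\,P_\tau V(x)}\le\sqrt{1-\xi(E)}\;F(x)+\xi(F)+\sqrt{b\tau}.$$
Thus $P_\tau F\le\lambda F+K_0$ on $E$, where $\lambda=\max\{1/2,\sqrt{1-\xi(E)}\}$ and $K_0=\xi(F)+\sqrt{b\tau}$. Iterating proves the second claim with $K=K_0/(1-\lambda)$. ∎

### B.3. Contraction

For every $j>0$, stationarity and Lemma B.2 give $\mu(F\wedge j)\le\mu\big((\lambda^nF+K)\wedge j\big)$. Letting $n\to\infty$ and then $j\to\infty$ shows that $\mu(F)\le K$.

Put $R=16K$. By Lemma B.2, we can fix $n$ so large that $Q=P_{n\tau}$ satisfies
$$QF\le\tfrac12F+K,\qquad Q(x,\cdot)\ge\xi'\ \text{ whenever }F(x)\le R,$$
where $\xi'$ is a measure of mass $\alpha\in(0,1]$.

Let $\sigma=\sigma^+-\sigma^-$ be a signed measure with $\sigma(E)=0$ and $\|\sigma\|_F:=|\sigma|(F)<\infty$. By Markov's inequality,
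$$\sigma^\pm(F\le R)\ge q:=\tfrac12\|\sigma\|-\|\sigma\|_F/R.$$
Whatever the sign of $q$, the two measures $\sigma^\pm Q-q\xi'$ are therefore non-negative. Each has mass $\frac12\|\sigma\|-q\alpha$, and their difference is $\sigma Q$. Together with the drift inequality, this gives
$$\|\sigma Q\|\le(1-\alpha)\|\sigma\|+\frac{\alpha}{8K}\|\sigma\|_F,\qquad\|\sigma Q\|_F\le K\|\sigma\|+\tfrac12\|\sigma\|_F.$$
Set $\beta=\alpha/(2K)$ and $N(\sigma)=\|\sigma\|+\beta\|\sigma\|_F$. Then
$$N(\sigma Q)\le\Big(1-\frac\alpha2\Big)\|\sigma\|+\frac34\beta\|\sigma\|_F\le\theta N(\sigma),\qquad\theta:=\max\Big\{1-\frac\alpha2,\frac34\Big\}<1.$$

Apply this $k=\lfloor t/(n\tau)\rfloor$ times, starting from $\sigma=\delta_x-\mu$. Since $\mu$ is stationary and Markov kernels do not increase total variation,
$$\|P_t(x,\cdot)-\mu\|\le\|(\delta_x-\mu)Q^k\|\le\theta^k\big(2+\beta F(x)+\beta K\big).$$
As $F=\sqrt V\ge1$, the theorem follows with $\rho=\theta^{1/(n\tau)}$ and $M=(2+\beta+\beta K)/\theta$. ∎
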